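# On the Critical Penalty for Generalization of Transferable Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box adversary designs perturbations on a substitute network and expects their effect on other classifiers to carry over from training samples to new data. Wang and Farnia bounded this generalization error for attacks that maximize the substitute's loss minus a quadratic penalty of weight $\lambda$. Their bound requires $\lambda$ to exceed a layerwise smoothness estimate $\kappa$, and it grows as $\tau^{-2}$ in the slack $\tau=1-\kappa/\lambda$. We determine how far it can be improved. For fixed depth and norm bounds, and up to logarithmic factors, the worst-case error on $n$ samples is $1/(\tau\sqrt n)$ above the threshold, $n^{-1/4}$ in a critical window around it, and $|\tau|$ below it. Thus $\kappa$ is the exact location of a phase transition, and attacks still generalize at the critical point. The matching lower bound uses ELU networks of width one, whose own generalization error is $O(n^{-1/2})$ in all three regimes. The upper bound involves neither the width nor the $(2,1)$-norms of the substitute. Removing them costs a factor exponential in depth, which we show is unavoidable.

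## 1 Introduction

Adversarial examples designed for one neural network often mislead another [1]. Black-box attacks exploit this by computing perturbations on a substitute classifier. The adversarial example game [2] scores such an attack by the loss it inflicts on the most resistant member of a target class. Since the substitute is fitted to a finite sample, the score observed on that sample may overstate the score on new data.

Wang and Farnia [3] studied this gap for $\lambda$-optimal attacks, which maximize the substitute's loss minus $\frac\lambda2\|\delta\|^2$. For fixed operator norms and data radius, their bound has the form

$$
\widetilde O\left(\frac{R_{\mathcal V}+R_{\mathbf w}/\tau^2}{\sqrt n}\right),\qquad \tau=1-\frac\kappa\lambda>0. \tag{1}
$$

Here $R_{\mathcal V}$ and $R_{\mathbf w}$ are $(2,1)$-norm capacities of the targets and the substitute. The number $\kappa$ bounds the smoothness of the substitute's loss by adding up the contributions of its layers.

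One might expect such a layerwise estimate to be too crude to mark a real change in statistical behavior. In this work, we show that it marks one exactly. With the other parameters fixed and $|\tau|\le1/2$, the worst-case error over all input dimensions and substitute widths is as follows, up to logarithmic factors.

| Slack | Bound in [3] | Worst-case error |
|---|---|---|
| $\tau\ge n^{-1/4}$ | $R_{\mathbf w}/(\tau^2\sqrt n)$ | $1/(\tau\sqrt n)$ |
| $\lvert\tau\rvert\le n^{-1/4}$ | vacuous or inapplicable | $n^{-1/4}$ |
| $\tau\le-n^{-1/4}$ | inapplicable | $\lvert\tau\rvert$ |

The critical rate arises because an activation cannot keep both its maximal slope and its maximal curvature over an interval. The fixed-point map defining the attack therefore still shrinks distances at $\tau=0$, by an amount quadratic in the distance. To turn this into a generalization bound, we describe the whole fixed-point iteration through the mistakes of an online learner.

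Our main contributions are:

- Proving a generalization bound that holds on both sides of $\lambda=\kappa$, improves $\tau^{-2}$ to $\tau^{-1}$, and has no substitute capacity term
- Constructing width-one substitutes that attain this bound in $n$ and $\tau$ in all three regimes
- Showing that any bound based only on the substitute's spectral norms must be exponential in depth, with the same power of the data radius as ours

## 2 Related Work

Sinha, Namkoong and Duchi [4] used the penalized attack for adversarial training, observing that its objective is strongly concave when the penalty exceeds the smoothness of the loss. Farnia, Zhang and Tse [5] derived a PAC-Bayes bound for a network under its own attack. It scales with $1/(\lambda-\kappa)$ and polynomially with the width and Frobenius norms. The closest work is [3], which treats separate substitutes and targets with logarithmic dependence on width. Both bounds diverge at $\lambda=\kappa$, and we know of no earlier lower bound on their dependence on the slack. Other analyses concern the maximized loss [6, 7] or the sampling of substitutes in an ensemble [8]. As Section 6.1 shows, the maximized loss can generalize while the maximizer does not.

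Norm-based bounds for network outputs usually require $(2,1)$-norms [9] or Frobenius norms [10, 11, 12]. Vardi, Shamir and Srebro [13] showed that spectral norms are insufficient for ReLU networks. They also showed that spectral norms suffice for one hidden layer with suitable analytic activations, and for deep networks with power activations. Our problem requires control of input gradients as well as outputs, at points that themselves depend on the network.

Our proofs use the sequential complexities of [14] and the construction of experts from a mistake-bounded learner [15, 16]. Describing an adaptive computation by a short transcript is an idea from adaptive data analysis [17]. Our chaining argument is modeled on the treatment of smooth losses in [18]. The construction in Section 6.2 iterates the combination of sign matrices and absolute values in [13], in the spirit of the folding maps of [19].

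## 3 Preliminaries: Penalized Attacks and Their Generalization Error

We observe $n$ independent samples $(x_i,y_i)$ from a distribution $P$ on $\mathbb R^d\times\mathcal Y$. Each input satisfies $\|x\|\le B$, where $B\ge1$. Unmarked norms are Euclidean for vectors and spectral for matrices. A substitute with $L\ge1$ hidden layers and $k$ outputs is

$$
h_{\mathbf w}(x)=W_L\phi_L\bigl(W_{L-1}\cdots\phi_1(W_0x)\bigr).
$$

The following two definitions come from [3].

**Definition 1.** An attack $\delta$ is *$\lambda$-optimal* for $h_{\mathbf w}$ if, for every $(x,y)$,

$$
\delta(x,y)\in\arg\max_{u\in\mathbb R^d}\ \ell\bigl(h_{\mathbf w}(x+u),y\bigr)-\frac\lambda2\|u\|^2.
$$

**Definition 2.** The *generalization error* of $\delta$ over a target class $\{f_{\mathbf v}:\mathbf v\in\mathcal V\}$ is

$$
\epsilon_{\rm gen}(\delta)=\inf_{\mathbf v}\frac1n\sum_{i=1}^n\ell\bigl(f_{\mathbf v}(x_i+\delta(x_i,y_i)),y_i\bigr)-\inf_{\mathbf v}\mathbb E\,\ell\bigl(f_{\mathbf v}(X+\delta(X,Y)),Y\bigr).
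$$

Maximizers need not be unique. Our upper and lower bounds hold for every measurable selection. We assume the usual measurability of suprema of empirical processes.

## 4 Stability of Attacks at the Critical Penalty

Fix positive numbers $\beta_1,\dots,\beta_{L+1}$ and put $\kappa=\sum_{l=1}^{L+1}\beta_l$.

**Assumption 1.** The loss satisfies $|\ell|\le c$. For every $y$, the function $\ell(\cdot,y)$ is $1$-Lipschitz and has a $\beta_{L+1}$-Lipschitz gradient.

**Assumption 2.** The activations are fixed and act coordinatewise. They satisfy $\phi_l(0)=0$ and $|\phi_l'|\le1$, and $\phi_l'$ is $\beta_l$-Lipschitz. The substitutes have arbitrary finite widths and satisfy $\|W_l\|\le1$ for all $l$.

These assumptions are a rescaling of those in [3]. There, the loss is $1$-Lipschitz and $1$-smooth, and $\phi_l$ is $\gamma_l$-Lipschitz and $\gamma_l$-smooth. Given bounds $\|W_l\|\le p_l$, put $\gamma_0=1$ and $\Lambda_l=\prod_{j\le l}\gamma_jp_j$. Replace $W_l,\phi_l,\ell,\lambda,f_{\mathbf v}$ by

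$$
\frac{W_l}{p_l},\qquad \frac{\phi_l(\Lambda_{l-1}\,\cdot)}{\gamma_l\Lambda_{l-1}},\qquad \frac{\ell(\Lambda_L\,\cdot,y)}{\Lambda_L},\qquad \frac\lambda{\Lambda_L},\qquad \frac{f_{\mathbf v}}{\Lambda_L}.
$$

This preserves the attacks, divides $\epsilon_{\rm gen}$ by $\Lambda_L$, and gives our assumptions with $\beta_l=\Lambda_{l-1}$. The condition $\lambda(1-\tau)\ge\Lambda_L\sum_l\Lambda_l$ used in the proof in [3] becomes

$$
\lambda(1-\tau)\ge\kappa. \tag{2}
$$

We assume (2) for some $\tau\in[-1/2,1/2]$, and write $\tau_\pm=\max\{\pm\tau,0\}$.

**Proposition 1.** Under Assumptions 1 and 2, let $g=\ell(h_{\mathbf w}(\cdot),y)$ and $\nu=\beta_1(\kappa-\beta_1)/(32\kappa)$. If $r=\|z-z'\|\le3/\kappa$, then

$$
\|\nabla g(z)-\nabla g(z')\|\le\kappa r(1-\nu r).
$$

All proofs are in the Appendix. Every $\lambda$-optimal perturbation is a fixed point of $\Gamma(\delta)=\nabla g(x+\delta)/\lambda$. This map takes values in the ball of radius $1/\lambda\le3/(2\kappa)$. On that ball, Proposition 1 gives

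$$
\|\Gamma(\delta)-\Gamma(\delta')\|\le(1-\tau)r-\frac\nu2r^2,\qquad r=\|\delta-\delta'\|. \tag{3}
$$

Hence any two fixed points are within $2\tau_-/\nu$ of each other. In particular, the attack is unique even at $\lambda=\kappa$.

## 5 A Generalization Error Bound Across the Transition

For the targets we keep the capacity measure of [3, 9].

**Assumption 3.** Every target has the form $f_{\mathbf v}(x)=V_K\psi_K(\cdots\psi_1(V_0x))$, with $K\ge1$ and fixed coordinatewise $1$-Lipschitz activations vanishing at zero. Each $V_i$ has at most $D$ rows, satisfies $\|V_i\|\le a_i$, and has row norms summing to at most $b_i$. Without loss of generality, $a_i\le b_i\le Da_i$. Define

$$
L_{\mathcal V}=\prod_{i=0}^Ka_i,\qquad R_{\mathcal V}=L_{\mathcal V}\Bigl(\sum_{i=0}^K(b_i/a_i)^{2/3}\Bigr)^{3/2}.
$$

Below, $C$ denotes a constant depending only on $L$, $k$ and the $\beta_l$, which may change between occurrences. The notation $\widetilde O$ hides a factor $C\log^C(2nBDK)$.

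**Theorem 1.** Suppose that Assumptions 1–3 and condition (2) hold, and let $\varepsilon_n=B^{L+1}/\sqrt n$. With probability at least $1-\omega$, every $\lambda$-optimal attack $\delta$ of every substitute satisfies

$$
|\epsilon_{\rm gen}(\delta)|\le c\sqrt{\frac{2\log(2/\omega)}n}+CL_{\mathcal V}\,\tau_-+\widetilde O\left(R_{\mathcal V}\,\varepsilon_n+L_{\mathcal V}\frac{\varepsilon_n}{\tau_++\sqrt{\varepsilon_n}}\right).
$$

The dependence on the slack is summarized by

$$
\Psi(\tau,\varepsilon)=\tau_-+\frac{\varepsilon}{\tau_++\sqrt\varepsilon},
$$

which gives the three regimes in the Introduction when $\varepsilon=n^{-1/2}$. The input dimension and the substitute's widths do not appear, even inside logarithms. For smooth activations, spectral normalization alone therefore guarantees that the attack generalizes whenever $\lambda\ge\kappa$. The price is the factor $B^{L+1}$, so the bound of [3] can be smaller when $B$ is large and $R_{\mathbf w}$ is small.

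## 6 Lower Bounds

Both constructions use one output, a single linear target, and the bounded sigmoidal loss

$$
\ell(t,y)=\ell_0(-yt),\qquad \ell_0(t)=\int_{-\infty}^te^{-\beta_{L+1}|u|}\,du,\qquad y\in\{\pm1\}. \tag{4}
$$

This loss satisfies Assumption 1. Throughout this section, $\lambda=\kappa/(1-\tau)$ and $|\tau|\le1/2$.

### 6.1 The Dependence on the Slack

**Theorem 2.** Let $\phi_l(t)=\mathrm{ELU}(\beta_lt)/\beta_l$, where $\mathrm{ELU}(t)$ equals $t$ for $t\ge0$ and $e^t-1$ otherwise. For every $n$ and $B\ge4/\kappa$, there are a distribution in dimension $2n+1$ and a linear target of norm one with the following property. For every sample of size $n$, some substitute of width one satisfying Assumption 2 has

$$
\epsilon_{\rm gen}(\delta)\ge c_\kappa\min\bigl\{1,\Psi(\tau,B/\sqrt n)\bigr\}
$$

for all its $\lambda$-optimal attacks. The constant $c_\kappa>0$ depends only on $\kappa$.

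For fixed $B$, this matches Theorem 1 in $n$ and $\tau$ up to logarithms. Each weight matrix has a single row, so the substitute's capacity $R_{\mathbf w}$, computed from row norms as in [9], is constant. Even with that capacity term retained, the exponent of $1/\tau$ in (1) cannot be lowered below one, and the threshold $\kappa$ cannot be lowered at all.

In this example, the substitute's clean loss and its maximized penalized loss are fixed $1$-Lipschitz functions of $\langle w,x\rangle$, with $\|w\|=1$. By Rademacher contraction [20], both converge uniformly at rate $O(B/\sqrt n)$ for every $\lambda$. The transition therefore cannot be detected from the generalization rate of either loss.

### 6.2 The Cost of Using Only Spectral Norms

**Theorem 3.** Let all $\beta_l=1$ and $B\ge21L$. There is an activation satisfying Assumption 2 such that, for every $n$, some distribution and some linear target of norm $\sqrt2$ have the following property. For every sample of size $n$, some substitute satisfying Assumption 2 has

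$$
\epsilon_{\rm gen}(\delta)\ge\frac{c_0}L\min\left\{1,\frac B{\sqrt n}\Bigl(\frac B{42L}\Bigr)^L\right\}
$$

for all its $\lambda$-optimal attacks, where $c_0>0$ is an absolute constant.

Thus the exponent $L+1$ in Theorem 1 is optimal. Taking $B=84L$ shows that an error of order $1/L$ can persist for $4^L$ samples, even when $\tau=1/2$.

## 7 Conclusion

We determined the worst-case generalization error of penalized transferable attacks in the sample size and the slack, up to logarithmic factors. The layerwise smoothness estimate is the exact threshold for dimension-free generalization, and the rate at the threshold is $n^{-1/4}$. For fixed positive slack, we also determined the exponent of the data radius. Our bounds do not settle the joint behavior as $B\to\infty$ and $\tau\to0$. Like the bound of [3], they concern uniform convergence, so a particular training algorithm may do better.

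## Appendix A: Proofs

### A.1 Proof of Proposition 1

Assume $r>0$. Write $g(z)=\tilde g(a)$ with $a=\phi_1(s)$ and $s=W_0z$, and define $a',s'$ from $z'$. The gradient of $\tilde g$ is a product of factors of norm at most one. Changing one factor at a time shows that it is $\kappa'$-Lipschitz, where $\kappa'=\kappa-\beta_1$.

Let $\beta_1u=\max_j|\phi_1'(s_j)-\phi_1'(s_j')|$, and let $j$ attain the maximum. Then $u\le|s_j-s_j'|\le r$, and

$$
\|\nabla g(z)-\nabla g(z')\|\le\beta_1u+\kappa'\|a-a'\|.
$$

Consider the interval between $s_j$ and $s_j'$. Each of the functions $1\pm\phi_1'$ is nonnegative and $\beta_1$-Lipschitz, and is at least $\beta_1u$ at one endpoint. Each therefore has integral at least $\beta_1u^2/2$. It follows that

$$
|a_j-a_j'|\le|s_j-s_j'|-\beta_1u^2/2.
$$

No other coordinate difference grows, so $\|a-a'\|^2\le r^2-\beta_1u^3/2$ and $\|a-a'\|\le r-\beta_1u^3/(4r)$. Consequently,

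$$
\kappa r-\|\nabla g(z)-\nabla g(z')\|\ge\beta_1(r-u)+\frac{\kappa'\beta_1u^3}{4r}.
$$

If $u\ge r/2$, the second term is at least $\kappa'\beta_1r^2/32=\kappa\nu r^2$. Otherwise the first term is at least $\beta_1r/2\ge\kappa\nu r^2$, since $\kappa'r\le3$. ∎

### A.2 Proof of Theorem 1

We first establish five lemmas. Lemma 1 controls an inexact fixed-point iteration. Lemmas 2–4 give short descriptions of adaptively queried network values and derivatives. Lemma 5 combines them.

**Lemma 1.** Suppose that $\rho>0$ and $\mu$ satisfy

$$
\nu\rho\ge2\tau_-,\qquad 0<\mu\le\tau_++\nu\rho/2. \tag{5}
$$

Let $\|\delta^t\|\le1/\lambda$ and $\|\delta^{t+1}-\Gamma(\delta^t)\|\le C_1\mu\rho$ for all $t$. Then, for $T=\lceil3/(\kappa\mu\rho)\rceil$, every fixed point $\delta$ of $\Gamma$ satisfies $\|\delta^T-\delta\|\le(C_1+2)\rho$.

*Proof.* Put $r_t=\|\delta^t-\delta\|\le3/\kappa$. We may assume $\rho<3/\kappa$. Let $\mu'=\tau+\nu\rho$. By (5), $\mu'\ge\max\{\mu,\nu\rho/2\}$. Also $\mu'<1$, because $\nu\le\kappa/128$. Using (3) and $r_t^2\ge2\rho r_t-\rho^2$, we obtain

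$$
r_{t+1}\le(1-\mu')r_t+\nu\rho^2/2+C_1\mu\rho\le(1-\mu')r_t+(C_1+1)\mu'\rho.
$$

Thus $r_T\le3e^{-\mu T}/\kappa+(C_1+1)\rho\le(C_1+2)\rho$. ∎

For a class $F$ of real functions, define the normalized sequential Rademacher complexity

$$
M_N(F)=\max_{m\le N}\ \sup_{z_1,\dots,z_m}\frac1{\sqrt m}\,\mathbb E\sup_{f\in F}\Bigl|\sum_{t=1}^m\sigma_tf(z_t)\Bigr|.
$$

Here the $\sigma_t$ are independent uniform signs. Each $z_t$ is *predictable*, meaning that it is a function of $\sigma_1,\dots,\sigma_{t-1}$. Taking $m=1$ gives $|f|\le M_N(F)$. Linear functions of norm at most $a$ on a Euclidean ball of radius $b$ have $M_N\le ab$, by orthogonality of martingale differences.

A *predictor* is a map assigning a real answer to each query history $(z_1,\dots,z_t)$. The next lemma is a version of the constructions in [14, 15, 16].

**Lemma 2.** Let $M_N(F)\le M$ and $\eta>0$. There is a set $\mathcal P$ of predictors with

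$$
\log|\mathcal P|\le64(M/\eta)^2\log\bigl(1+N\lceil8M/\eta\rceil\bigr)
$$

and, for each $f\in F$, an online procedure answering up to $N$ adaptively chosen queries, such that:

1. each answer satisfies $|\hat f_t-f(z_t)|\le\eta$ and $|\hat f_t|\le|f(z_t)|$;
2. in every run, some member of $\mathcal P$ gives the same answers to the same queries.

*Proof.* Cover $[-M,M]$ by $q=\lceil8M/\eta\rceil$ consecutive disjoint intervals of length $\eta/4$. At each query we choose the interval containing $f(z_t)$ or an adjacent one. If its midpoint is $a$, we answer $\operatorname{sign}(a)(|a|-\eta/2)_+$. This ensures property 1.

Put $m_0=64M^2/\eta^2$. If $m_0\ge N$, use all $q^N$ sequences of intervals as predictors. Assume now that $m_0<N$.

For $F'\subseteq F$, let $\dim F'$ be the largest $m$ for which there are predictable queries $z_t$ and thresholds $s_t$ with the following property: every $\sigma\in\{\pm1\}^m$ admits $f\in F'$ with $\sigma_t(f(z_t)-s_t)\ge\eta/8$ for all $t$. Set $\dim\emptyset=-1$. For $m\le N$, summing and taking expectations gives $m\eta/8\le M\sqrt m$. This excludes $m=N$ and hence all larger $m$, so $\dim F\le m_0$.

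Start with $F'=F$. At a query $z$, split $F'$ according to the interval containing the value at $z$. Propose an interval whose part has the largest dimension, breaking ties by a fixed rule. If the true interval is equal or adjacent to it, keep the proposal. Otherwise make a *correction*: choose the true interval and replace $F'$ by its part.

A correction lowers $\dim F'$. Indeed, two parts of full dimension, separated at $z$ by $\eta/4$, could be joined to witness a larger dimension. Since $f$ stays in $F'$, there are at most $m_0$ corrections. Their times and intervals specify a predictor, and there are at most $(1+Nq)^{m_0}$ such lists. ∎

**Lemma 3.** Let $F,G$ be classes on a common domain, with $M_N(F)\le M_F$ and $M_N(G)\le M_G$. Let $\chi$ be $1$-Lipschitz with $\chi(0)=0$. Let $\mathcal Q$ consist of the finite sums $\sum_ja_j\chi(f_j)g_j$ with $f_j\in F$, $g_j\in G$, $\|a\|\le1$ and, pointwise, $\sum_jf_j^2\le B_F^2$ and $\sum_jg_j^2\le B_G^2$. Then

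$$
M_N(\mathcal Q)\le C(B_GM_F+B_FM_G)\log^2(2N).
$$

*Proof.* Rescaling $F$, $G$ and $\chi$ reduces to $M_F=M_G=1$. Fix predictable queries $z_1,\dots,z_m$ with $m\le N$. Write $f_t=f(z_t)$ and $\|f\|^2=\sum_tf_t^2$. We construct a random variable $Y$ with $\mathbb EY\le C\log^2(2N)$ such that

$$
\Bigl|\sum_t\sigma_t\chi(f_t)g_t\Bigr|\le Y(\|f\|+\|g\|)\qquad\text{for all }f\in F,\ g\in G. \tag{6}
$$

This suffices, because Cauchy–Schwarz gives $\sum_j|a_j|(\|f_j\|+\|g_j\|)\le\sqrt m(B_F+B_G)$.

Let $J=\lceil\log_2(2N)\rceil$. For $1\le i\le J$, let $f^i_t,g^i_t$ be the answers of Lemma 2 at accuracy $2^{-i}$. Put $f^0=g^0=0$. The increments

$$
v_t^i=\chi(f_t^i)g_t^i-\chi(f_t^{i-1})g_t^{i-1}
$$

satisfy $|v_t^i|\le3\cdot2^{-i}(|f_t|+|g_t|)$. For each realization of the signs, $v^i$ agrees with a member of a fixed set $\mathcal S_i$ of predictable sequences. This set is indexed by four predictors, so $\log|\mathcal S_i|\le C4^i\log(2N)$.

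Let $\Theta$ contain the powers of two in $[1/N,16N^2]$ and their negatives. Define

$$
Y_i=\max_{v\in\mathcal S_i,\ \theta\in\Theta}\Bigl(\theta\sum_t\sigma_tv_t-\frac{\theta^2}2\|v\|^2\Bigr)_+.
$$

For predictable $v$, we have $\mathbb E\exp(\theta\sum_t\sigma_tv_t-\theta^2\|v\|^2/2)\le1$. Jensen's inequality therefore gives $\mathbb EY_i\le\log(1+|\mathcal S_i||\Theta|)\le C4^i\log(2N)$.

Set $b=\|f\|+\|g\|\le2\sqrt N$. If $b\le1$, the left side of (6) is at most $\|f\|\|g\|\le b$. Otherwise, choose $\theta\in\Theta\cap[4^i/(2b),4^i/b]$. Then

$$
\Bigl|\sum_t\sigma_tv_t^i\Bigr|\le\frac{Y_i}\theta+\frac\theta2\|v^i\|^2\le b\bigl(2\cdot4^{-i}Y_i+9/2\bigr).
$$

The remainder after level $J$ is at most $2^{-J}\sqrt N\,b\le b$. Thus (6) holds with $Y=1+\sum_{i=1}^J(2\cdot4^{-i}Y_i+9/2)$. ∎

**Lemma 4.** Fix a constant $C_0$ and a Euclidean input space. Consider all networks

$$
s_1=E_1\zeta,\qquad s_{l+1}=W_l\phi_l(s_l)+E_{l+1}\zeta,\qquad \|W_l\|\le1,\quad\|E_l\|\le C_0.
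$$

On the domain $\{(\zeta,u):\|\zeta\|\le C_0B,\ \|u\|\le1\}$, let $F_l$ be the class of coordinates of $s_l$. Let $G_l$ be the class of coordinates of its derivative $\dot s_l$ in direction $u$. For $l\le L+1$, with $C$ also depending on $C_0$,

$$
M_N(F_l)\le CB^l\log^{2l}(2N),\qquad M_N(G_l)\le CB^{l-1}\log^{2l}(2N).
$$

Moreover, each $f\in F_l$ satisfies

$$
\sum_j\sup_{\|\zeta\|\le C_0B}|\partial_jf(\zeta)|^2\le CB^{2l-2}. \tag{7}
$$

*Proof.* We have $\|s_l\|\le CB$ and $\|\dot s_l\|\le C$. The case $l=1$ is linear.

Put $\alpha_l=\phi_l'(0)$, $\chi_1=(\phi_l'-\alpha_l)/\beta_l$ and $\chi_0(t)=\int_0^1\chi_1(\theta t)\,d\theta$. Both $\chi_0$ and $\chi_1$ are $1$-Lipschitz and vanish at zero. If $a$ and $b$ are corresponding rows of $W_l$ and $E_{l+1}$, the associated coordinate and its derivative are

$$
\begin{aligned}
f&=\langle b,\zeta\rangle+\alpha_l\langle a,s_l\rangle+\beta_l\sum_pa_p\chi_0(s_{l,p})s_{l,p},\\
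\dot f&=\langle b,u\rangle+\alpha_l\langle a,\dot s_l\rangle+\beta_l\sum_pa_p\chi_1(s_{l,p})\dot s_{l,p}.
\end{aligned}
$$

Since $\|a\|\le1$, absorbing $a$ into the preceding matrices shows that $\langle a,s_l\rangle\in F_l$ and $\langle a,\dot s_l\rangle\in G_l$. Lemma 3 now gives

$$
\begin{aligned}
M_N(F_{l+1})&\le CB+CB\,M_N(F_l)\log^2(2N),\\
M_N(G_{l+1})&\le C+C\bigl(M_N(F_l)+B\,M_N(G_l)\bigr)\log^2(2N).
\end{aligned}
$$

The first two claims follow by induction.

Let $S_l^2$ be the supremum over $F_l$ of the left side of (7). Cauchy–Schwarz gives

$$
|\partial_jf|\le|b_j|+|\partial_j\langle a,s_l\rangle|+CB\Bigl(\sum_pa_p^2|\partial_js_{l,p}|^2\Bigr)^{1/2}.
$$

Taking suprema over $\zeta$ and then the Euclidean norm over $j$ yields $S_{l+1}\le C_0+(1+CB)S_l$. Since $S_1\le C_0$, this proves (7). ∎

**Lemma 5.** Fix the sample, let $\rho,\mu$ satisfy (5), and put $\eta=\mu\rho$. There is a set $\mathcal C\subset(\mathbb R^D)^n$ with

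$$
\log|\mathcal C|\le\frac{CB^{2L+2}}{\eta^2}\log^C\bigl(2nBD(1+1/\eta)\bigr)
$$

and the following property. Take any substitute, any of its $\lambda$-optimal perturbations $\delta_i$ at $(x_i,y_i)$, and any $U\in\mathbb R^{D\times d}$ with $\|U\|_F\le1$. Then there are vectors $\delta_i'$ and an element $(\hat u_i)\in\mathcal C$ such that, for all $i$,

$$
\|\delta_i'-\delta_i\|\le C\rho,\qquad \|\hat u_i-U(x_i+\delta_i')\|_\infty\le C\eta.
$$

*Proof.* **Step 1: representing perturbations as biases.** Set $A_0=U$, $A_1=W_0$ and $A_{l+1}=\alpha_lW_lA_l$ for $1\le l\le L$, where $\alpha_l=\phi_l'(0)$. Stack these matrices vertically to form $A$, so that $\|A\|\le\sqrt{L+2}$. For $\xi=(\xi_0,\dots,\xi_{L+1})$, define

$$
s_1=W_0x+\xi_1,\qquad s_{l+1}=W_l\bigl(\phi_l(s_l)-\alpha_l\xi_l\bigr)+\xi_{l+1}.
$$

Let $H(x,\xi)=s_{L+1}$, and let $J(x,\xi)$ be its Jacobian in $x$. Then $\|J\|\le1$. For $\xi=A\delta$ the extra terms after the first layer cancel, so

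$$
H(x,A\delta)=h_{\mathbf w}(x+\delta).
$$

The Jacobians in $x$ agree as well. Call $(x,\xi)$ *admissible* if $\|x\|\le B$ and $\|\xi\|\le\frac3{2\kappa}\sqrt{k(L+2)}$.

**Step 2: coordinatewise accuracy suffices.** For admissible $(x,\xi)$ and $(x,\xi')$, we claim that

$$
\|H(x,\xi)-H(x,\xi')\|+\|J(x,\xi)-J(x,\xi')\|\le CB\|\xi-\xi'\|_\infty. \tag{8}
$$

Put $r_l=s_l-\xi_l$. Then $r_1=W_0x$, $\|r_l\|\le CB$, and $r_{l+1}=W_l(\phi_l(r_l+\xi_l)-\alpha_l\xi_l)$. The scalar function $\phi_l(r+t)-\alpha_lt$ is $1$-Lipschitz in $r$, and its derivative in $t$ has magnitude at most $\beta_l|r+t|$. Hence

$$
\|r_{l+1}-r_{l+1}'\|\le\|r_l-r_l'\|+\beta_l\bigl(\|r_l\|+\|\xi_l\|+\|\xi_l'\|\bigr)\|\xi-\xi'\|_\infty.
$$

It follows that $\|s_l-s_l'\|_\infty\le CB\|\xi-\xi'\|_\infty$ for every $l$. This proves the claim for $H$, which has $k$ coordinates. It also proves it for $J$, which is a product of the matrices $W_l$ and $\operatorname{diag}\phi_l'(s_l)$.

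**Step 3: few coordinates matter.** The map $(x,\xi,v)\mapsto H(x+A^\top v,\xi)$ is a network of the form in Lemma 4, with $C_0\le C$. Its partial derivatives in $v$ at $v=0$ are the entries of

$$
Q(x,\xi)=AJ(x,\xi)^\top.
$$

By (7), at most $CB^{2L+2}/\eta^2$ rows of $Q$ have an entry of magnitude greater than $\eta/B$ at some admissible point.

Choose a set $I$ of exactly $m=D+\lceil CB^{2L+2}/\eta^2\rceil$ rows containing those rows and the block $A_0$. Append zero rows to $A$ if necessary. Number the members of $I$ from $1$ to $m$, listing $A_0$ first. Restricting $\xi$ and $v$ to $I$ gives a network of Lemma 4 on $\mathbb R^{d+2m}$. This input space, and therefore the classes $F_{L+1}$ and $G_{L+1}$, do not depend on the substitute or on $U$.

**Step 4: simulating the iteration.** Take $T$ from Lemma 1. For each sample point in turn, start with $\xi^0=0$ and repeat the following for $t=0,\dots,T-1$:

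- Query the coordinates of $H(x_i,\xi^t)$ at accuracy $\eta$, obtaining $\widehat H$.
- Query the entries of $Q(x_i,\xi^t)$ in the rows $I$ at accuracy $\eta/B$. Set the other rows to zero, obtaining $\widehat Q$.
- Put $q=\nabla\ell(\widehat H,y_i)$ and $\xi^{t+1}=\widehat Qq/\lambda$.

All queries to $H$, over all $i$ and $t$, are answered by a single run of Lemma 2 for $F_{L+1}$. All queries to $Q$ are answered by a single run for $G_{L+1}$. Property 1 gives $\|\widehat Q\|_F\le\|Q\|_F\le\sqrt{k(L+2)}$, so every query is admissible.

For the analysis only, define $\delta^0=0$ and $\delta^{t+1}=J(x_i,\xi^t)^\top q/\lambda$. Then $\|\delta^t\|\le1/\lambda$ and $A\delta^{t+1}=Qq/\lambda$. Therefore

$$
\|\xi^t-A\delta^t\|_\infty\le C\eta/B.
$$

By (8) and the smoothness of the loss, $\|\delta^{t+1}-\Gamma(\delta^t)\|\le C\eta$, where $\Gamma$ is the map associated with $(x_i,y_i)$. Lemma 1 shows that $\delta_i'=\delta^T$ is within $C\rho$ of $\delta_i$. The first $D$ coordinates of $\xi^T$ approximate those of $U\delta_i'$ within $C\eta$.

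**Step 5: counting.** There are at most $N=nTk(m+1)$ queries, each determined by the sample and the earlier answers. By property 2, one pair of predictors determines the entire simulation. Lemmas 2 and 4 bound the logarithm of the number of pairs by

$$
C\left[\Bigl(\frac{B^{L+1}}\eta\Bigr)^2+\Bigl(\frac{B^L}{\eta/B}\Bigr)^2\right]\log^C\bigl(2nBD(1+1/\eta)\bigr).
$$

In particular, the number of iterations enters only through the logarithm.

Finally, $(Ux_i)_j=\langle U,e_jx_i^\top\rangle$ is a linear class of complexity at most $B$. Lemma 2 covers these $nD$ values at accuracy $\eta$ within the same bound. Adding the two approximations gives $\mathcal C$. ∎

We now prove Theorem 1. We use two standard results, with all covers taken in the root-mean-square metric on the sample.

First, consider networks with widths at most $D$, fixed $1$-Lipschitz activations vanishing at zero, and capacity $R$ defined as in Assumption 3. On inputs of dimension at most $D$ and root-mean-square norm at most $b$, their outputs have a cover of radius $u$ and log-size at most $b^2R^2\log(2D^2)/u^2$ [9, Theorem 3.3].

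Second, Dudley's inequality [18] bounds the empirical Rademacher complexity of a class with covering numbers $\mathcal N(u)$ by

$$
4u_0+\frac{12}{\sqrt n}\int_{u_0}^\infty\sqrt{\log\mathcal N(u)}\,du\qquad\text{for every }u_0>0.
$$

Set

$$
\rho_0=\frac2\nu\Psi(\tau,\varepsilon_n),\qquad
\mu=\min\left\{\frac{\tau_++\sqrt{\varepsilon_n}}2,\ \frac{L_{\mathcal V}}{R_{\mathcal V}\sqrt{1+\log D}}\right\}.
$$

Considering the cases $\tau_+\ge\sqrt{\varepsilon_n}$ and $\tau_+<\sqrt{\varepsilon_n}$ shows that $\mu\le\tau_++\Psi(\tau,\varepsilon_n)$. Thus (5) holds for every $\rho\ge\rho_0$.

Given a target, pad its first hidden layer to width $D$ and reorder its units by decreasing row norm. The $j$th row of $V_0$ then has norm at most $b_0/j$. Hence $U=\operatorname{diag}(\sqrt j)V_0/b_0$ satisfies $\|U\|_F\le1$. Lemma 5 gives

$$
\bigl\|V_0(x_i+\delta_i)-b_0\operatorname{diag}(j^{-1/2})\hat u_i\bigr\|\le Ca_0\rho+Cb_0\mu\rho\sqrt{1+\log D}\le Ca_0\rho,
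$$

where we used $b_0/a_0\le R_{\mathcal V}/L_{\mathcal V}$.

We have thus covered the first-layer outputs over all targets and attacks. After doubling the radius, we may take the centers to be actual first-layer outputs, whose norms are at most $a_0(B+1/\lambda)\le Ca_0B$. At each center, apply the cited covering bound to the remaining layers with radius $L_{\mathcal V}\rho$. This adds at most $CB^2/(\mu\rho)^2$ to the log-size.

The remaining layers are $(L_{\mathcal V}/a_0)$-Lipschitz and the loss is $1$-Lipschitz. The class of all attacked target losses therefore satisfies

$$
\log\mathcal N(CL_{\mathcal V}\rho)\le\widetilde O\left(\frac{B^{2L+2}}{\mu^2\rho^2}\right)\qquad(\rho\ge\rho_0).
$$

One center suffices once $\rho\ge CB$. By Dudley's inequality, its Rademacher complexity on every sample is at most

$$
CL_{\mathcal V}\rho_0+\widetilde O\left(\frac{L_{\mathcal V}\varepsilon_n}\mu\right)
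\le CL_{\mathcal V}\tau_-+\widetilde O\left(R_{\mathcal V}\varepsilon_n+\frac{L_{\mathcal V}\varepsilon_n}{\tau_++\sqrt{\varepsilon_n}}\right).
$$

By symmetrization and McDiarmid's inequality [20], with probability at least $1-\omega$, every empirical loss differs from its expectation by at most twice this quantity plus $c\sqrt{2\log(2/\omega)/n}$. The same bound holds for the difference of the infima in Definition 2. ∎

### A.3 Proof of Theorem 2

In both lower bounds every label is $-1$, so the loss is $\ell_0$. We use the following observation twice.

**Lemma 6.** Let $P$ be uniform on at least $2n$ points, and let there be a single target. If its attacked loss at every sampled point exceeds that at every unsampled point by at least $\Delta\ge0$, then $\epsilon_{\rm gen}\ge\Delta/2$.

*Proof.* The empirical measure minus $P$ is positive on sampled points and negative elsewhere. Its positive and negative parts have equal mass, which is at least $1/2$. ∎

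**The scalar attack.** Take $W_0=w^\top$ for a unit vector $w$, and $W_l=1$ for $l\ge1$. The substitute's loss is $G(\langle w,x\rangle)$, where $G=\ell_0\circ\phi_L\circ\cdots\circ\phi_1$.

For $s<0$, put $s_1=s$ and $s_{l+1}=\phi_l(s_l)$. Then $s\le s_l\le0$, and

$$
G'(s)=\exp\Bigl(\sum_{l=1}^{L+1}\beta_ls_l\Bigr)\ge e^{\kappa s},\qquad \frac{ds_l}{ds}\ge e^{\kappa s}.
$$

Differentiating gives $G''(s)\ge\kappa e^{2\kappa s}\ge\kappa(1-2\kappa|s|)$. The function $F(s)=s^2/2-G(s)/\lambda$ therefore satisfies

$$
F''(s)\le\tau+4\kappa|s|\qquad(s<0). \tag{9}
$$

Let $S(u)$ be the nonempty compact set of minimizers of $F(s)-us$. If $\langle w,x\rangle=u$, the $\lambda$-optimal perturbations are exactly $(s-u)w$ with $s\in S(u)$. Each such $s$ satisfies $F'(s)=u$ and $|s-u|\le1/\lambda$. Adding the two minimality inequalities shows that, when $u<u'$, no element of $S(u)$ exceeds an element of $S(u')$.

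**Two nearby inputs with distant attacks.** Let $r_0$ be the positive root of $4\kappa r^2+\tau r=2B/\sqrt n$. Define

$$
r=\min\Bigl\{r_0,\frac1{16\kappa}\Bigr\},\qquad \theta=\tau+4\kappa r,\qquad m=\min\Bigl\{\frac B{2\sqrt n},\frac{3r}{16}\Bigr\}.
$$

Since $\theta\le3/4$ and $r\le r_0$, we have $m\ge r\theta/4$. The quadratic formula gives $r\ge c_\kappa'\min\{1,\Psi(\tau,B/\sqrt n)\}$ for some $c_\kappa'>0$.

Let $u_0=\sup\{u:\min S(u)\le-r/2\}$ and $u^\pm=u_0\pm m/2$. Then $|u_0|\le r/2+1/\lambda\le2/\kappa$. By monotonicity, any $s^\pm\in S(u^\pm)$ satisfy $s^-\le-r/2<s^+$.

If either point lies outside $[-r,0]$, then $s^+-s^-\ge r/2$. Otherwise, (9) gives

$$
0<m=F'(s^+)-F'(s^-)\le\theta(s^+-s^-),
$$

so $\theta>0$ and $s^+-s^-\ge r/4$. In both cases, the displacements $t^\pm=s^\pm-u^\pm$ satisfy

$$
t^+-t^-\ge r/4-m\ge r/16. \tag{10}
$$

**The distribution.** Let $e_0,\dots,e_{2n}$ be the standard basis, and let $P$ be uniform on

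$$
x_i=\sqrt2\,u_0e_0+m\sqrt n\,e_i,\qquad 1\le i\le2n.
$$

These points satisfy $\|x_i\|^2\le8/\kappa^2+B^2/4\le B^2$. The target is $f(z)=z_0$.

Given the sample, put $\sigma_i=1$ if $x_i$ occurs in it and $\sigma_i=-1$ otherwise. Choose the unit vector

$$
w=\frac1{\sqrt2}\Bigl(e_0+\frac1{\sqrt{2n}}\sum_{i=1}^{2n}\sigma_ie_i\Bigr).
$$

Then $\langle w,x_i\rangle=u_0+\sigma_im/2$. The attacked target outputs are $\sqrt2u_0+t^\pm/\sqrt2$. They lie in $[-4/\kappa,4/\kappa]$, where $\ell_0'\ge e^{-4}$. By (10) and Lemma 6,

$$
\epsilon_{\rm gen}(\delta)\ge\frac{e^{-4}r}{32\sqrt2}.
$$

This proves the theorem. ∎

ELU has no second derivative at zero, but the result does not depend on this. Convolving each activation with a narrow smooth kernel and subtracting its value at zero preserves Assumption 2. It changes $G$ uniformly by an arbitrarily small amount. By compactness, the new minimizers at $u^\pm$ are arbitrarily close to $S(u^\pm)$. The lower bound thus also holds, with half the constant, for infinitely differentiable activations chosen according to $n$, $\tau$ and $B$.

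### A.4 Proof of Theorem 3

Let $\phi$ be the even function that vanishes on $[-1,1]$, equals $(|t|-1)^2/4$ for $1\le|t|\le3$, and equals $|t|-2$ for $|t|\ge3$. It satisfies Assumption 2.

Let $\sqrt m$ be the largest power of two not exceeding $B/(21L)$. Put

$$
a=B/3\ge7L\sqrt m,\qquad p=\lceil2n/m^L\rceil,\qquad \gamma=\min\{1,a/\sqrt p\}.
$$

**Folding.** Let $\mathsf H$ be an orthogonal $m\times m$ Hadamard matrix, with entries $\pm1/\sqrt m$. One *fold* divides a vector into blocks $v\in\mathbb R^m$ and replaces each block by $\langle\mathbf1,\phi(\mathsf Hv)\rangle/\sqrt m$. For $b\ge3\sqrt m$, it sends $b$ times a basis vector to $b-2\sqrt m$ times a basis vector.

Let $\Phi:\mathbb R^{m^L}\to\mathbb R$ be the composition of $L$ folds. If $b\ge(2L+2)\sqrt m$, then $\Phi(be_j)=b-2L\sqrt m$. At this input, every preactivation is zero or has magnitude at least $4$. Preactivations are $1$-Lipschitz in the input, so $\Phi$ is affine on the unit ball around $be_j$. Its gradient there has norm at most one and $j$th coordinate one, and hence equals $e_j$.

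**The distribution and substitutes.** Take orthonormal vectors $e_0,e_*,e_j,e_{j,i}$, for $1\le j\le m^L$ and $1\le i\le p$. Set $b=a-2L\sqrt m+2L-3$, so that $2L+2\le b\le a$. Let $P$ be uniform on the $pm^L\ge2n$ points

$$
x_{j,i}=\sqrt2\,ae_j+\sqrt{2p}\,\gamma e_{j,i}+b(e_0+e_*).
$$

Their squared norms are at most $6a^2\le B^2$. The target is $f(z)=z_0-z_*$.

Given the sample, put $\sigma_{j,i}=1$ on sampled points and $\sigma_{j,i}=-1$ elsewhere. Let $W$ have the orthonormal rows

$$
w_j=\frac1{\sqrt2}\Bigl(e_j-\frac1{\sqrt p}\sum_i\sigma_{j,i}e_{j,i}\Bigr),
$$

and define

$$
h(z)=\frac{\phi^{\circ L}(z_0)-\Phi(Wz)}{\sqrt2}.
$$

After consecutive linear maps are merged, this is a network with $L$ hidden layers whose matrices have norm at most one.

We have $Wx_{j,i}=(a-\sigma_{j,i}\gamma)e_j$ and $a-1\ge(2L+2)\sqrt m$. Thus $h$ is affine on the unit ball around $x_{j,i}$, with

$$
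h(x_{j,i})=\frac{\sigma_{j,i}\gamma-3}{\sqrt2},\qquad \nabla h(x_{j,i})=\frac{e_0-w_j}{\sqrt2}.
$$

**The attack.** Here $4/3\le\lambda\le4L$, so every optimal perturbation lies in that unit ball. It therefore equals $t\nabla h(x_{j,i})$, where $t=\ell_0'(s)/\lambda\in(0,3/4]$ and $s=h(x_{j,i})+t\in[-3,0]$. Equivalently,

$$
s-e^s/\lambda=h(x_{j,i}).
$$

The left side has derivative in $(0,1)$ on $[-3,0]$. The solutions for the two signs consequently satisfy $s^+-s^-\ge\sqrt2\gamma$ and $t^+-t^-\ge e^{-3}\sqrt2\gamma/\lambda$.

The attacked target output is $t/\sqrt2\in[0,1]$, where $\ell_0'\ge e^{-1}$. Lemma 6 gives $\epsilon_{\rm gen}\ge e^{-4}\gamma/(8L)$.

If $p=1$, then $\gamma=1$. Otherwise $p\le4n/m^L$, and $\sqrt m\ge B/(42L)$ gives

$$
\gamma\ge\min\left\{1,\frac B{6\sqrt n}\Bigl(\frac B{42L}\Bigr)^L\right\}.
$$

The theorem follows in both cases. ∎
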